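\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\vv}{{\bf v}}
\newcommand{\xx}{{\bf x}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\FF}{{\mathcal F}}

\title{Exponential lower bounds for two families of interior point methods\\ for 2-player turn-based stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Hansen, Miltersen and Zwick suggested that interior point methods, which solve Markov decision processes in polynomial time, might do the same for 2-player turn-based stochastic games whose discount factor $\gamma$ is part of the input. We show that the two direct ways of carrying out this suggestion fail, already on deterministic games whose numbers have polynomially many bits.

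The first way follows the central path of the P-matrix linear complementarity problem of the game. If the complementarity products must stay within a factor $K$ of each other along the whole trajectory, then $\Omega\bigl(\frac{1}{\sqrt K(1-\gamma)}\bigr)$ steps may be needed on a game with only $O\bigl(\log\frac1{1-\gamma}\bigr)$ states. This holds however the steps are chosen, and it is tight, for $2\le K\le(1-\gamma)^{-2}$, as a bound on the number of segments needed to reduce the gap by a constant factor. Exponential bounds also hold for any weighting of the path that is chosen without looking at the costs, and for potential reduction from a worst-case central starting point.

The second way follows the primal-dual path of fluxes and values, which for one player is the central path of the usual linear program. With two players this path can turn back. In any two-sided neighborhood of constant width, a game with $2k+1$ states and $O(k)$ actions forces the duality gap to cross the same level $3^k$ times.
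\end{abstract}

\section{Introduction}

A \emph{2-player turn-based stochastic game} (2TBSG) is played on a finite set of states, each owned by one of two players. The owner of the current state picks an action, which determines a cost and the distribution of the next state. Player~1 wants the expected discounted sum of the costs to be small and player~2 wants it to be large. These games go back to Shapley \cite{Shapley53}. If one player owns all the states, the game is a \emph{Markov decision process} (MDP). We write $n$ for the number of states, $m$ for the number of actions, $\gamma$ for the discount factor, and $h=1/(1-\gamma)$ for the \emph{horizon}.

An MDP is a linear program. Primal-dual interior point methods halve its duality gap in $O(\sqrt m)$ steps, whatever the horizon (see Wright \cite{Wright97}), and Ye \cite{Ye05} built on them the first strongly polynomial algorithm for a fixed discount factor. Ye \cite{Ye11} later proved that policy iteration is also strongly polynomial in that case. Hansen, Miltersen and Zwick \cite{HMZ13} removed the linear program from this second analysis and showed that strategy iteration solves a 2TBSG in $O(mh\log(nh))$ iterations. They closed by proposing the same treatment for Ye's interior point algorithm, in the hope of a running time polynomial in $\log h$.

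Interior point methods do apply to games. A game with two actions per state is a \emph{linear complementarity problem} (LCP) with a P-matrix; see G\"artner and R\"ust \cite{GR05}, Jurdzi\'nski and Savani \cite{JS08}, and Hansen and Ibsen-Jensen \cite{HI13}. Such an LCP can be solved by following its central path \cite{KMNY91} or by reducing a potential function \cite{KMY92}. The known running times depend on parameters of the matrix, such as its \emph{handicap}. Hansen and Ibsen-Jensen showed that for games these parameters can be as large as a power of $h$, and de Klerk and E.-Nagy \cite{dKN11} showed that the handicap of a general P-matrix can be exponential in its bit size. This makes the known \emph{bounds} exponential. It leaves open whether the \emph{methods} are slow.

A polynomial time algorithm for 2TBSGs has recently been obtained by OpenAI, by a quite different technique called \emph{extremal prices}; see the accounts in \cite{ACIT26,Comin26,Fearnley26,LXF26}. Its exponent is very large. Even for mean payoff games, the best bound given by Comin \cite{Comin26} is $O(m+n^{58.70})$. An interior point method with the iteration count familiar from linear programming would therefore still be of great interest.

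We show that neither of the two direct generalizations gives such a method. We regard a run of a method as a polygonal curve that stays in a neighborhood of a central path, and bound from below the number of segments of \emph{every} such curve. The width $K$ of the neighborhood is the largest ratio allowed between two complementarity products.

For the central path of the LCP we construct deterministic games with $O(\log h)$ states on which $\Omega(h/\sqrt K)$ segments are needed (Theorem~\ref{T-lcp}). For $2\le K\le h^2$ we also show that $O(h/\sqrt K)$ segments always suffice to reduce the gap by a constant factor. The dependence on the horizon is thus linear, as it is in the bound for strategy iteration. With $h=2^{n+3}$ we get P-matrix LCPs of polynomial bit size that need $2^{n/2-2}-2$ segments even for $K=2^{n-2}$. Exponential bounds follow for potential reduction from a suitable point of the central path (Corollary~\ref{C-potential}) and for all weighted central paths whose weights do not depend on the costs (Theorem~\ref{T-weights}).

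The LCP path treats all states alike. The path behind Ye's algorithm instead weighs each action by its \emph{flux}, the expected discounted number of times it is used. This definition makes sense for two players as well, and it is the closest analogue of the one-player method. We show that the resulting path has folds. For every constant $K$ there is a game with three states on which no curve in the neighborhood of width $K$ gets from a large gap to a small one without increasing the gap on the way. Placing $k$ such games side by side forces $3^k/2$ segments (Theorem~\ref{T-flux}).

Counting the segments of a curve in a wide neighborhood is the approach of Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ18}, who showed that log-barrier methods for linear programming are not \emph{strongly} polynomial. Their instances necessarily have numbers of exponential length. Ours have short numbers, so they exclude even weakly polynomial bounds. We are not aware of an earlier bound of this kind for games or for P-matrix LCPs. Exponential bounds for games were known for strategy iteration \cite{Friedmann09} and for LCP pivoting methods \cite{FJS10}.

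The ingredients of our constructions are classical. The first iterates a tent map, in the spirit of the Klee--Minty cube \cite{KM72}. The second bends the path by repeating constraints, as Deza, Nematollahi and Terlaky \cite{DNT08} did, and multiplies folds as in the mountain climbing problem \cite{GPY89}.

Section~\ref{S-games} fixes the notation. Section~\ref{S-paths} defines the two paths and proves their basic properties. Sections~\ref{S-lcp} and~\ref{S-flux} contain the lower bounds and can be read independently. Section~\ref{S-concl} describes the methods that the bounds do not cover.

\section{2-player turn-based stochastic games}\label{S-games}

\begin{definition}[\bf Games]
A 2TBSG has a set of states $S=S_1\cup S_2$, where $S_j$ belongs to player~$j$, a non-empty set of actions $A_i$ for every $i\in S$, and a discount factor $0<\gamma<1$. An action $a$ has a cost $c_a$ and a distribution $P_a$ on $S$, written as a row vector. The game is \emph{deterministic} if every $P_a$ is concentrated on one state, and \emph{binary} if every state has exactly two actions.
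\end{definition}

The value iteration operator $\TT:\RR^n\to\RR^n$ sets $(\TT\vv)_i$ to the minimum, if $i\in S_1$, or the maximum, if $i\in S_2$, of $c_a+\gamma P_a\vv$ over $a\in A_i$. We use the following standard facts \cite{Shapley53,HMZ13}. The operator $\TT$ is a $\gamma$-contraction in the maximum norm, and its fixed point $\vv^*$ is the vector of optimal values. A \emph{strategy profile}, that is, a choice of one action per state, is optimal if and only if each of its actions $a\in A_i$ satisfies $c_a+\gamma P_a\vv^*=v^*_i$.

\begin{definition}[\bf Slacks and residuals]
Let $\varepsilon_i=1$ for $i\in S_1$ and $\varepsilon_i=-1$ for $i\in S_2$. The \emph{slack} of $a\in A_i$ at $\vv\in\RR^n$ is
\[ s_a \;=\; \varepsilon_i\,(c_a+\gamma P_a\vv-v_i). \]
The vector $\vv$ is \emph{interior} if all slacks are positive. The \emph{residual} of state $i$ is then $r_i=\min_{a\in A_i}s_a$. A profile is \emph{greedy} for $\vv$ if it uses an action of least slack at every state.
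\end{definition}

For interior $\vv$ we have $r_i=|(\TT\vv)_i-v_i|$, so the contraction property gives
\begin{equation}\label{E-dist}
\|\vv-\vv^*\|_\infty \;\le\; h\,\max_i r_i .
\end{equation}

\section{Central paths}\label{S-paths}

Consider first a binary game. Let ${\bf y}$ and ${\bf z}$ be the slacks of the first and of the second actions of the states. Each of these vectors is an invertible affine function of $\vv$, so ${\bf z}=M{\bf y}+{\bf q}$ for some $M$ and ${\bf q}$. The matrix $M$ does not depend on the costs, and it is a P-matrix \cite{JS08,HI13}. The equation $\TT\vv=\vv$ says that ${\bf y},{\bf z}\ge{\bf 0}$ and $y_iz_i=0$ for all $i$. This is the LCP of the game. We work with $\vv$ throughout, since affine changes of coordinates preserve segments.

\begin{definition}[\bf The complementarity path]
Let $\vv$ be an interior vector of a binary game. The \emph{product} of state $i$ is $w_i=y_iz_i$, and the \emph{gap} is $\sum_i w_i$. The vector is \emph{central} if all products are equal. For $K\ge1$, we let $\NN(K)$ be the set of interior vectors with $\max_i w_i\le K\min_i w_i$. For positive weights $\lambda=(\lambda_i)$, the set $\NN_\lambda(K)$ is defined in the same way with $w_i/\lambda_i$ in place of $w_i$.
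\end{definition}

The usual $\ell_2$ and $\ell_\infty$ neighborhoods of radius $\theta<1$ lie in $\NN(\frac{1+\theta}{1-\theta})$. The one-sided neighborhood of long-step methods, in which each product is at least $\theta$ times the average, lies in $\NN(n/\theta)$.

\begin{lemma}\label{L-upper}
For every binary game and every $t>0$ there is a unique central vector $\vv(t)$ with products $t^2$. If $2\le K\le h^2$ and $t_0>t_1>0$, then $\vv(t_0)$ and $\vv(t_1)$ are joined in $\NN(K)$ by a polygonal curve with at most $\bigl\lceil\frac{4h}{\sqrt K}\ln\frac{t_0}{t_1}\bigr\rceil$ segments.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the numbers $c_a+\gamma P_a\vv$ for the two actions of state $i$. Both slacks are positive and have product $t^2$ if and only if
\[ v_i \;=\; \frac{\alpha+\beta}{2}-\varepsilon_i\sqrt{\frac{(\alpha-\beta)^2}{4}+t^2}. \]
The right-hand side is monotone in $(\alpha,\beta)$ and commutes with adding a constant to both. It therefore defines a $\gamma$-contraction of $\vv$, whose fixed point is $\vv(t)$. It is also $1$-Lipschitz in $t$, so $\|\vv(t)-\vv(t')\|_\infty\le h|t-t'|$.

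Let $\delta=\sqrt K/(4h)\le 1/4$ and $(1-\delta)t\le t'\le t$. If the slacks of a state are $y,z$ at $\vv(t)$ and $y',z'$ at $\vv(t')$, then $|y-y'|,|z-z'|\le 2h\delta t$. At the point $(1-\theta)\vv(t)+\theta\vv(t')$ the product of this state is
\[ (1-\theta)^2t^2+\theta^2t'^2+\theta(1-\theta)(yz'+y'z) \;=\; (1-\theta)t^2+\theta t'^2-\theta(1-\theta)(y-y')(z-z'). \]
The left-hand side is at least $t'^2\ge\frac9{16}t^2$, as $yz'+y'z\ge 2tt'$. The right-hand side is at most $(1+K/16)t^2$. Since $\frac{16}{9}(1+K/16)\le K$, the segment lies in $\NN(K)$. Each such segment can reduce $t$ by the factor $1-\delta\le e^{-\delta}$.
\end{proof}

The second path is defined for all games.

\begin{definition}[\bf The flux path]
A \emph{flux} is a non-negative vector $\xx\in\RR^m$ such that
\[ \sum_{a\in A_i}x_a \;=\; 1+\gamma\sum_a x_aP_{a,i}\qquad\text{for all } i\in S. \]
Let $\xx$ be a positive flux and let $\vv$ be interior. The \emph{product} of action $a$ is $x_as_a$. The \emph{gap} of the pair $(\xx,\vv)$ is the sum of the products, and $\mu$ denotes the smallest product. We let $\FF(K)$ be the set of pairs all of whose products are at most $K\mu$.
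\end{definition}

Every flux is positive on some action of every state. Hence non-negative slacks and a zero gap imply $\TT\vv=\vv$. For an MDP, fluxes and vectors with non-negative slacks are the feasible solutions of a pair of dual linear programs, and $\FF(1)$ is their central path. The next lemma shows that with two players there is still a path to follow. It is not needed for the lower bound.

\begin{lemma}\label{L-exists}
For every game and all $\mu_0>\mu_1>0$, some continuous curve in $\FF(1)$ starts with $\mu=\mu_0$ and ends with $\mu=\mu_1$.
\end{lemma}

\begin{proof}
Fix $\mu\in[\mu_1,\mu_0]$ and $\xi\in[1,nh]^n$. Given the numbers $c_a+\gamma P_a\vv$ for $a\in A_i$, exactly one value of $v_i$ makes the slacks of these actions positive with $\sum_{a\in A_i}\mu/s_a=\xi_i$. As in Lemma~\ref{L-upper}, this defines a $\gamma$-contraction. At its fixed point, let state $i$ play $a$ with probability $\mu/(\xi_is_a)$. These probabilities determine a flux $\xx$. Put $\xi'_i=\sum_{a\in A_i}x_a\in[1,nh]$.

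The map $(\mu,\xi)\mapsto\xi'$ is continuous, and $\xi'=\xi$ implies $x_as_a=\mu$ for all $a$. Browder's theorem \cite{Browder60} says that the fixed points of a continuous family of self-maps of a cube, indexed by a closed interval, contain a connected set that meets both ends of the interval. Here the set of fixed points is semialgebraic, so its connected components are path connected.
\end{proof}

\begin{definition}[\bf Size of a curve]
A \emph{curve} in the lower bounds below is a continuous map from an interval that consists of finitely many polynomial pieces. Its \emph{size} is the sum of the degrees of the pieces.
\end{definition}

The size of a polygonal curve is its number of segments. Allowing higher degrees includes methods that search along polynomial arcs. We require the whole curve to lie in the neighborhood. If only the iterates are known to lie in a neighborhood of width $K$, but a step changes no slack or flux by more than a factor of $2$, then the segments lie in the neighborhood of width $16K$.

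\begin{lemma}\label{L-signs}
If a polynomial $\varphi$ of degree $\delta$ is alternately positive and negative at $N+1$ successive points of a curve, then the curve has size at least $N/\delta$.
\end{lemma}

\begin{proof}
Add a small constant to $\varphi$ so that these signs are unchanged and $\varphi$ does not vanish identically on any piece. Then $\varphi$ has at least $N$ zeros along the curve, and at most $\delta D$ on a piece of degree $D$.
\end{proof}

\section{Lower bounds for the complementarity path}\label{S-lcp}

\begin{definition}[\bf The folding game]
Let $k\ge2$ and $b_j=2^{k+1-j}$. The game $G_k$ has states $u_j\in S_2$ and $l_j\in S_1$, for $0\le j\le k$. Each of $u_0$ and $l_0$ has two self-loops of cost $0$. For $j\ge1$, each of $u_j$ and $l_j$ has an action of cost $0$ leading to $u_{j-1}$ and an action of cost $b_j$ leading to $l_{j-1}$.
\end{definition}

For an interior vector $\vv$, let $d_j=v_{u_j}-v_{l_j}$ and $f_j=\gamma d_{j-1}-b_j$. Both slacks of $u_0$ equal $v_{u_0}/h$ and both slacks of $l_0$ equal $-v_{l_0}/h$. Thus
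\begin{equation}\label{E-d0}
d_0 \;=\; h\bigl(\sqrt{w_{u_0}}+\sqrt{w_{l_0}}\bigr).
\end{equation}
For $j\ge1$, the states $u_j$ and $l_j$ take the maximum and the minimum of the same two numbers, which differ by $f_j$. Hence
\begin{equation}\label{E-dj}
d_j \;=\; |f_j|+r_{u_j}+r_{l_j},\qquad\quad w_i \;=\; r_i\,(r_i+|f_j|)\quad\text{for } i\in\{u_j,l_j\}.
\end{equation}
By~\eqref{E-d0}, every $\vv\in\NN(K)$ satisfies
\begin{equation}\label{E-small}
w_i \;\le\; K\,(d_0/h)^2\qquad\text{for all } i\in S.
\end{equation}
So $d_0$ still has a long way to fall when the residuals are already small. The other layers then fold its range $k$ times, almost exactly. We first study the exact folding.

\begin{lemma}\label{L-fold}
Let $D_0$ be an odd integer with $0<D_0<2^{k+1}$, and let $D_j=|D_{j-1}-b_j|$ for $1\le j\le k$. Then $1\le D_j<b_j$ for all $j$, and $\sum_{j=1}^k 1/D_j\le3$. Moreover, $D_{k-1}=3$ if $D_0\equiv1\pmod 8$, and $D_{k-1}=1$ if $D_0\equiv5\pmod8$.
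\end{lemma}

\begin{proof}
Each $b_j$ is even and $b_{j-1}=2b_j$, so by induction $D_j$ is odd and less than $b_j$.

For $i<j$, the map that takes $D_i$ to $D_j$ is $1$-Lipschitz and takes $0$ to $b_j$. Hence $D_i+D_j\ge b_j$. Let $p\ge0$ be an integer and consider the indices $j\ge1$ with $D_j<2^p$. All but the first of them satisfy $b_j\le2^p$, so there are at most $p+1$ of them. The $(p+2)$-nd smallest of $D_1,\ldots,D_k$ is therefore at least $2^p$, and the sum of the reciprocals is at most $1+\sum_{p\ge0}2^{-p}=3$.

Finally, $b_1,\ldots,b_{k-2}$ are multiples of $8$, so $D_{k-2}\equiv\pm D_0\pmod 8$. We have $D_{k-2}<8$ and $D_{k-1}=|D_{k-2}-4|$, which gives the last claim.
\end{proof}

\begin{lemma}\label{L-track}
Let $h\ge32\sqrt K\,2^k$. Let $\vv$ be an interior vector of $G_k$ that satisfies~\eqref{E-small} and for which $d_0$ is an integer less than $2^{k+1}$. Then $f_k>0$ if $d_0\equiv1\pmod8$, and $f_k<0$ if $d_0\equiv5\pmod8$.
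\end{lemma}

\begin{proof}
By~\eqref{E-small}, all products are at most $\omega=1/256$. Apply Lemma~\ref{L-fold} with $D_0=d_0$, and let
\[ e_j \;=\; \sum_{i=1}^j\Bigl(\frac{2b_i}{h}+\frac{4\omega}{D_i}\Bigr) \;\le\; \frac18+\frac{12}{256} \;<\; \frac12 . \]
We show by induction that $|d_j-D_j|\le e_j$. This is trivial for $j=0$. If it holds for $j-1$, then
\begin{equation}\label{E-f}
|f_j-(D_{j-1}-b_j)| \;=\; |\gamma d_{j-1}-D_{j-1}| \;\le\; e_{j-1}+\frac{2b_j}{h} \;<\; \frac12 .
\end{equation}
Hence $|f_j|\ge D_j/2$. By~\eqref{E-dj}, each of the residuals $r_{u_j}$ and $r_{l_j}$ is at most $\omega/|f_j|\le 2\omega/D_j$, and so $|d_j-D_j|\le e_j$. This completes the induction. Taking $j=k$ in~\eqref{E-f} shows that $f_k$ has the sign of $D_{k-1}-2$.
\end{proof}

A method may stop early if it can read an optimal profile from its current point. This is not possible before the folding is over.

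\begin{lemma}\label{L-greedy}
Let $h\ge32\sqrt K\,2^k$ and $\vv\in\NN(K)$. If some greedy profile for $\vv$ is optimal, then $d_0<4$.
\end{lemma}

\begin{proof}
Let $d^*_j$ and $f^*_j$ be the values of $d_j$ and $f_j$ at $\vv^*$. We have $d^*_0=0$ and $d^*_j=|f^*_j|$, so $f^*_1=-b_1$. For $j\ge2$, induction gives
\[ 0 \;<\; b_j-\sum_{i=1}^j\frac{2b_i}{h} \;\le\; f^*_j \;\le\; b_j . \]
The optimal action of each state outside layer $0$ is thus unique. If these actions are greedy for $\vv$, then $f_1\le0$, and $f_j\ge0$ for $j\ge2$. Let $\rho_j=r_{u_j}+r_{l_j}$. By~\eqref{E-dj},
\[ d_1-d^*_1=-\gamma d_0+\rho_1,\qquad\quad d_j-d^*_j=\gamma\,(d_{j-1}-d^*_{j-1})+\rho_j\quad(j\ge2). \]
Since $r_i\le\sqrt{w_i}$, inequality~\eqref{E-small} gives $\rho_j\le2\sqrt K\,d_0/h$. Using $d_k^*\le 2$ and $\gamma^k\ge1-k/h$, we get
\[ 0 \;<\; d_k \;\le\; 2-\gamma^kd_0+\frac{2k\sqrt K}{h}\,d_0 \;\le\; 2-\frac{d_0}{2}. \qedhere \]
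\end{proof}

\begin{theorem}\label{T-lcp}
Let $k\ge2$, $K\ge1$ and $h\ge32\sqrt K\,2^k$. In $G_k$, consider a curve in $\NN(K)$ that starts at a vector with a product of at least $1$ and ends at a vector with an optimal greedy profile. The curve has size at least $2^{k-1}-2$.
\end{theorem}

\begin{proof}
At the start $d_0\ge h/\sqrt K>2^{k+1}$, by~\eqref{E-small}. At the end $d_0<4$, by Lemma~\ref{L-greedy}. Consider the first points of the curve at which $d_0$ equals $2^{k+1}-3,\,2^{k+1}-7,\ldots,9,5$. There are $2^{k-1}-1$ of them and they occur in this order. By Lemma~\ref{L-track}, the affine function $f_k$ alternates in sign at these points. Lemma~\ref{L-signs} completes the proof.
\end{proof}

For given $h$ and $K$ with $h\ge128\sqrt K$, the largest admissible $k$ gives a game with $O(\log h)$ states and a lower bound of $h/(128\sqrt K)-2$. The same proof shows that size $2^{k-2}-1$ is needed just to get from $\vv(t)$ to $\vv(t/2)$, where $t=2^k/h$. This matches Lemma~\ref{L-upper} up to a constant factor.

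With $n=2k+2$, $K=2^{n-2}$ and $h=2^{n+3}$, the bound is $2^{n/2-2}-2$. All numbers in the game then have $O(n)$ bits, so by Cramer's rule its LCP has polynomial bit size.

Potential reduction methods \cite{KMY92} impose no neighborhood. They decrease the function
\[ \Phi(\vv) \;=\; \rho\,\ln\sum_i w_i-\sum_i\ln w_i \]
for a parameter $\rho>n$. A step that changes each slack by at most a factor of $2$ changes $\Phi$ by less than $3\rho$, so the next statement allows for what happens between the iterates of such a method.

\begin{corollary}\label{C-potential}
Let $k\ge2$, $n=2k+2$, $\rho\ge n$, $K=(21\,n\,4^k)^\rho$ and $h\ge32\sqrt K\,2^k$. In $G_k$, consider a curve of interior vectors that starts at the central vector $\vv(2^k/h)$ and reduces the gap by a factor of $n4^k$. If $\Phi$ never exceeds its initial value by more than $3\rho$, then the curve has size at least $2^{k-1}-2$.
\end{corollary}

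\begin{proof}
Let $t=2^k/h$. At the start $d_0=2^{k+1}$ and $\Phi=\rho\ln n+(\rho-n)\ln t^2$. At the end the gap is at most $1/h^2$, so $d_0\le2$ by~\eqref{E-d0}.

Consider a point of the curve with $d_0\ge5$. Its gap $g$ is at least $1/h^2=t^2/4^k$. If $w$ is its smallest product, then $\Phi\ge(\rho-n)\ln g+\ln(g/w)$. Therefore
\[ \ln\frac gw \;\le\; 3\rho+\rho\ln n+(\rho-n)\ln\frac{t^2}{g} \;\le\; \ln K, \]
and the point lies in $\NN(K)$. We conclude as in Theorem~\ref{T-lcp}.
\end{proof}

Here we may take $\log h=O(\rho k)$, so the bit size is polynomial whenever $\rho$ is.

One might try to avoid these bounds by rescaling the variables of the LCP, which amounts to giving weights to the products. This does not help if the weights are computed from the matrix $M$ alone.

\begin{theorem}\label{T-weights}
Let $k\ge2$, $K\ge1$ and $h\ge128\sqrt K\,2^k$. There is a deterministic binary game on $6(k+1)$ states, with unspecified costs, that has the following property. For all positive weights $\lambda$, with $\Lambda=\max_i\lambda_i/\min_i\lambda_i$, there are integer costs of $O(\log(h\Lambda))$ bits such that every curve in $\NN_\lambda(K)$ that starts with all products at least $1$ and ends with all products at most $1/h^2$ has size at least $2^{k-1}-2$.
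\end{theorem}

\begin{proof}
Arrange the states $u_j\in S_2$ and $l_j\in S_1$ in a ring, with indices modulo $k+1$, and call them \emph{gates}. A gate $i$ of layer $j$ has two actions, which lead to two new states $i'$ and $i''$ with the same owner as $i$. We call these \emph{relays}. Each relay has a \emph{back} action, which leads to $i$, and a \emph{forward} action. The forward action of $i'$ leads to $u_{j-1}$ and that of $i''$ leads to $l_{j-1}$.

Given $\lambda$, rotate the indices so that a gate $i_0$ of largest weight among the gates lies in layer $0$. Call the back actions of layer $0$ and the forward actions of the other layers \emph{open}, and call the remaining actions of relays \emph{blocked}. A blocked action costs $C=\lceil28h^4\Lambda^2\rceil$ if it belongs to player~1, and $-C$ otherwise. For a gate $i$ of layer $j\ge1$, the action leading to $i''$ costs $b_j$. All other costs are $0$.

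An action of a gate followed by an open action behaves like an action of $G_k$ with discount factor $\gamma^2$. The horizon of that game is $h'=1/(1-\gamma^2)$, and $h/2\le h'\le h$. Let $\vv$ be interior and let $\bar\vv$ be its restriction to the gates. If the two actions have slacks $s$ and $s'$ at $\vv$, then the combined action has slack $s+\gamma s'$ at $\bar\vv$. So $\bar\vv$ is interior for $G_k$, its products satisfy $\bar w_i\ge w_i$, and~\eqref{E-d0} gives
\begin{equation}\label{E-top}
w_{i_0} \;\le\; (d_0/h')^2 .
\end{equation}
In particular $d_0\ge h'>2^{k+1}$ at the start of the curve.

Without the blocked actions, the value vector has norm at most $hb_1\le h^2$ and vanishes on layer $0$. The blocked actions have positive slack at this vector, so it equals $\vv^*$. By~\eqref{E-dist}, we have $d_0\le2$ at the end of the curve.

Now let $\vv\in\NN_\lambda(K)$ with $1\le d_0<2^{k+1}$. By~\eqref{E-top} and the choice of $i_0$, the product of every gate is at most $K(d_0/h')^2\le1$, and the product of every relay is at most $\Lambda$. By~\eqref{E-dist}, $\|\vv\|_\infty\le h^2+h\sqrt\Lambda\le V$, where $V=2h^2\Lambda$. Hence every blocked action has slack at least $C-2V\ge C/2$, and every open action has slack at most $\sigma=2\Lambda/C\le1$. The slacks of the gates are at most $3V$. For every gate we get
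\[ \bar w_i \;\le\; w_i+6V\sigma+\sigma^2 \;\le\; w_i+7V\sigma \;\le\; w_i+\frac1{h^2} \;\le\; 2K\,(d_0/h')^2 . \]
As $h'\ge32\sqrt{2K}\,2^k$, Lemma~\ref{L-track} applies to $\bar\vv$, with $h'$ and $2K$ in place of $h$ and $K$. We conclude as in Theorem~\ref{T-lcp}.
\end{proof}

\section{Lower bound for the flux path}\label{S-flux}

The folding game exploits the fact that two states are visited far more often than the others and yet have comparable products. The flux path corrects for this, so a different construction is needed. Throughout this section $K\ge1$ is an integer.

\begin{definition}[\bf Traps]
The \emph{sink} is a state $0\in S_1$ whose only action is a self-loop of cost $0$. A \emph{trap} with parameters $0<U\le W$ consists of two states $p\in S_1$ and $q\in S_2$. State $p$ has $8K$ identical actions of cost $U$ leading to $q$, and one action of cost $W$ leading to the sink. State $q$ has one action leading to $p$ and one leading to the sink, both of cost $0$.
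\end{definition}

The cycle of a trap has positive cost, so player~2 should stay on it. But the many actions of player~1 on the cycle make it look bad for player~2 until $\mu$ has dropped to about $U$. The values must then rise by about $W$, and they can do so only while $\mu$ is about $W$.

We consider games that consist of the sink and some traps. Fix one trap and a pair $(\xx,\vv)\in\FF(K)$. Let $\nu=-v_0$. The loop of the sink has slack $\nu/h$ and flux at least $h$, so $0<\nu\le K\mu$. We name the other slacks and fluxes as follows, where $X$ is the total flux of the $8K$ identical actions.
\[
\begin{array}{l|l|c}
\text{action} & \text{slack} & \text{flux}\\ \hline
p\to q & \alpha=U+\gamma v_q-v_p & X\\
q\to p & \beta=v_q-\gamma v_p & Y\\
p\to 0 & \eta=W-\gamma\nu-v_p & E\\
q\to 0 & \zeta=v_q+\gamma\nu & F
\end{array}
\]
The numbers $Y\beta$, $E\eta$ and $F\zeta$ lie in $[\mu,K\mu]$, and $X\alpha$ lies in $[8K\mu,8K^2\mu]$. The flux equations give
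\begin{equation}\label{E-flux}
X+E=1+\gamma Y,\qquad Y+F=1+\gamma X,\qquad E+F=2-\frac{X+Y}{h}.
\end{equation}

\begin{lemma}\label{L-trap}
Suppose that $h>12KW/U$. Every pair in $\FF(K)$ has the following properties.
\begin{enumerate}
\item[(a)] If $\mu\ge8W$, then $Y<1/2$.
\item[(b)] If $Y=1/2$, then $\mu\le U$.
\item[(c)] If $Y\le1/2$, then $\zeta\le2K\mu$.
\item[(d)] If $\mu\le U/(32K^2)$, then $\zeta>W/2$.
\item[(e)] If $\zeta=W/2$, then $\mu>W/(8K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h>12K$, $\gamma\ge3/4$ and $1-\gamma^2\le2/h$. As $\zeta$ and $\eta$ are positive, $v_q>-K\mu$ and $v_p<W$. The definitions of the slacks now give
\begin{align}
\gamma\alpha-\beta &\;=\; \gamma U-(1-\gamma^2)v_q \;\le\; U+2K\mu/h, \label{E-1}\\
\alpha \;>\; \alpha-\gamma\beta &\;=\; U-(1-\gamma^2)v_p \;>\; U/2, \label{E-2}\\
\gamma\eta+\zeta &\;=\; \gamma W+\beta+\gamma\nu/h. \label{E-3}
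\end{align}

Suppose that $Y\ge1/2$. Then $X\le1+Y\le3Y$, so $\gamma\alpha\ge2K\mu/Y$, while $\beta\le K\mu/Y$. By~\eqref{E-1},
\[ \beta \;\le\; \frac{K\mu}{Y} \;\le\; \gamma\alpha-\beta \;\le\; U+\frac{2K\mu}{h}. \]
If $Y=1/2$, this gives $K\mu\le U$, which proves~(b). In any case $F\le2$, so by~\eqref{E-3}
\[ \frac\mu2 \;\le\; \zeta \;<\; W+U+\frac{3K\mu}{h} \;\le\; 2W+\frac\mu4 . \]
Thus $\mu<8W$, which proves~(a). If $Y\le1/2$, then $F\ge1/2$, which proves~(c).

Suppose next that $\zeta\le W/2$ and $\mu\le W/(8K)$. By~\eqref{E-3}, $\eta>W-W/(2\gamma)\ge W/3$. Hence $E<3K\mu/W\le3/8$, and so $X>1/2$. By~\eqref{E-2},
\begin{equation}\label{E-4}
\mu \;\ge\; \frac{X\alpha}{8K^2} \;>\; \frac{XU}{16K^2} \;>\; \frac{U}{32K^2}.
\end{equation}
As $U/(32K^2)\le W/(8K)$, this proves~(d).

Suppose finally that $\zeta=W/2$ and $\mu\le W/(8K)$. The previous paragraph applies, and in addition $F\le1/4$. Hence $E+F<1$, and~\eqref{E-flux} gives $X+Y>h$. Since $Y\le1+X\le3X$, we get $X>h/4$. Then~\eqref{E-4} gives $\mu>hU/(64K^2)>W/(8K)$, a contradiction. This proves~(e).
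\end{proof}

\begin{definition}[\bf The nested game]
Let $B=64K^2$. The game $H_k$ consists of the sink and $k$ traps. For $1\le j\le k$, trap $j$ has parameters
\[ U_j=\tfrac12B^j,\qquad W_j=\tfrac18B^{2k+2-j}. \]
For $1\le j\le k+1$, let $I_j=[B^{j-1},B^{2k+2-j}]$. A curve \emph{crosses} $I_j$ if $\mu\le B^{j-1}$ at one of its ends and $\mu\ge B^{2k+2-j}$ at the other.
\end{definition}

No action leads from one trap to another. The neighborhood, however, forces all of them to share the parameter $\mu$.

\begin{lemma}\label{L-three}
Let $h\ge B^{2k+1}$ and $1\le j\le k$. In $H_k$, every curve in $\FF(K)$ that crosses $I_j$ can be cut into three consecutive curves each of which crosses $I_{j+1}$.
\end{lemma}

\begin{proof}
We have $12KW_j/U_j\le3KB^{2k}<h$, so Lemma~\ref{L-trap} applies to trap $j$. Note that $I_j=[U_j/(32K^2),\,8W_j]$. Reversing the curve if necessary, we may assume that it starts with $\mu\ge8W_j$. By~(a), $Y<1/2$ at the start.

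Let $\tau_1$ be the first time at which $\mu=B^j=2U_j$. By~(b), $Y$ does not take the value $1/2$ up to and including this time. So at time $\tau_1$ we have $Y<1/2$, and by~(c)
\[ \zeta \;\le\; 2KB^j \;<\; \frac{B^{j+2}}{16} \;\le\; \frac{W_j}{2}. \]
By~(d), $\zeta>W_j/2$ at the end of the curve. Hence $\zeta=W_j/2$ at some time $\tau_2>\tau_1$. By~(e), at that time
\[ \mu \;>\; \frac{W_j}{8K} \;\ge\; B^{2k+1-j}. \]
Since $I_{j+1}=[B^j,B^{2k+1-j}]$, it suffices to cut the curve at $\tau_1$ and $\tau_2$.
\end{proof}

\begin{theorem}\label{T-flux}
Let $k,K\ge1$ be integers, $B=64K^2$ and $h\ge B^{2k+1}$. The deterministic game $H_k$ has $2k+1$ states, $(8K+3)k+1$ actions and integer costs less than $B^{2k+1}$. Along every curve in $\FF(K)$ that starts with $\mu\ge B^{2k+1}$ and ends with $\mu\le1$, the gap crosses the level $2KmB^k$ at least $3^k$ times. The curve has size at least $3^k/2$.
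\end{theorem}

\begin{proof}
The curve crosses $I_1$. By Lemma~\ref{L-three} and induction, it can be cut into $3^k$ consecutive curves that cross $I_{k+1}=[B^k,B^{k+1}]$. The gap always lies between $m\mu$ and $Km\mu$. At the $3^k+1$ endpoints of these curves it is therefore alternately at least $mB^{k+1}$ and at most $KmB^k$, that is, alternately above and below $2KmB^k$. The gap is a quadratic polynomial in $(\xx,\vv)$, so Lemma~\ref{L-signs} gives the bound on the size.
\end{proof}

With $h=B^{2k+1}$, all numbers have $O(k\log(2K))$ bits. For constant $K$ the bound is $2^{\Omega(m)}$, and for $K=m^{1-\epsilon}$ it is $2^{\Omega(m^\epsilon)}$. With one player, the same reduction of $\mu$ in a neighborhood of constant width takes $O(\sqrt m\log h)$ steps. Already $H_1$ shows that a method that stays in $\FF(K)$ and never increases the gap cannot converge from a large gap.

Rounding the flux does not give an early exit either. The only optimal action of player~2 in trap $1$ is $q\to p$. By Lemma~\ref{L-trap}(a) and~(b), it has less flux than the other action of $q$ until $\mu$ first drops to $U_1$. By then the curve has crossed $I_2$, which takes size at least $3^{k-1}/2$.

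\section{Concluding remarks}\label{S-concl}

The analysis of policy iteration passes from one player to two, but the polynomial bound for path following does not. The complementarity path can oscillate a number of times proportional to the horizon, and the flux path can reverse its direction exponentially often. Both kinds of hard games are easy to solve directly, so the difficulty lies in the paths.

These results do not exclude every interior point method. For the complementarity path, they do not cover weights that are chosen using the costs or changed without restriction during the run, nor potential reduction from a well-chosen starting point. For the flux path, they do not cover neighborhoods of width $\Omega(m)$, which include the one-sided neighborhoods of long-step methods. In such a neighborhood a single action of player~2 can balance all the actions of player~1 in a trap. Whether some simple rule can use this freedom to solve every game in polynomially many Newton steps is an open problem.

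The results also leave open whether 2TBSGs with an arbitrary discount factor can be solved in strongly polynomial time. For deterministic games, such as the ones used here, this is known to be possible \cite{LXF26}.

\end{document}
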